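# QUADRATIC SUPPORT FOR A CONVEX FUNCTION FROM ITS CURVATURE ALONG A LINE

Claude

*Autonomous unpublished manuscript*

**Let $h$ be a proper lower semicontinuous convex function on an arbitrary real Banach space. Taylor proved that the slope of a tangent line to the graph of $h$ is nearly matched by a subgradient $s$ at a nearby point $v$. It is shown here that curvature can be transferred together with slope. If $h(y+tu)\ge h(y)+td+kt^2$ for small $t$, with $h(y)$ finite and $u\neq0$, and if $0\le c<k$, then $v$ and $s$ can be chosen so that $h(v+x)\ge h(v)+s(x)+c\beta(x)^2$ for all small $x$. Here $\beta$ is a continuous linear functional with $\beta(u)=1$. There is no remainder term, and $c=k$ is impossible in general. The line may be replaced by a reflexive subspace, the curvature retained being then limited by a trace condition. Applications include a formula for a second directional derivative and a test for smoothness.**

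**The main lemma lets a family of affine minorants of $h$ evolve under the heat equation, raising it by small impulses until one member touches the graph.**

Throughout, $E$ is a real Banach space and $h:E\to(-\infty,+\infty]$ is convex, lower semicontinuous and finite somewhere. For $h(v)<\infty$ we write $s\in\partial h(v)$ if $s\in E^*$ and $h(v+x)\ge h(v)+s(x)$ for every $x$.

Let $h(y)<\infty$, $u\ne0$ and $-\infty<d\le\infty$, and assume

$$h(y+tu)\ge h(y)+td\qquad(t\ne0).\tag{1}$$

For $d=\infty$ this means that $h(y+tu)=\infty$ when $t>0$. Taylor [11, Theorem 1] found, for each $\varepsilon>0$, a point $v$ and an $s\in\partial h(v)$ with

$$\|v-y\|\le\varepsilon,\qquad |s(v-y)|\le\varepsilon,\tag{2}$$

$$|s(u)-d|\le\varepsilon\quad(d<\infty),\qquad s(u)\ge1/\varepsilon\quad(d=\infty).\tag{3}$$

Borwein [2] extended Taylor's results by means of Ekeland's principle. Thibault [12] described the subdifferential of a sum or composition through subgradients at nearby points. Jules and Lassonde, and then Lassonde, proved one-sided versions for nonconvex functions; see [9, Theorems 2 and 9]. These results are all of first order.

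The second order results known to us restrict the space. In finite dimensions one has the theorems of Alexandrov and Jensen and the sum rules of [4] and [5], but [5] also gives counterexamples in Hilbert space. Kato [8] obtained generalized second derivatives at a dense set of points of $\partial h$ when $E$ is a separable Hilbert space; see also [3]. The dense existence of quadratic *upper* bounds for all continuous convex functions already forces a renorming property of $E$ [13, Proposition 3.1].

We shall show that quadratic *lower* bounds need no assumption on $E$. Theorem 2 has exactly Taylor's hypotheses, and adds to (2) and (3) the conclusion

$$h(v+x)\ge h(v)+s(x)+c\,\beta(x)^2\quad\text{for all }x\text{ near }0,\qquad \beta\in E^*,\ \ \beta(u)=1,\tag{4}$$

for any prescribed $c\ge0$ below the upper curvature of $h$ along the line. It is deduced from Theorem 1, which treats several directions at once. The first order case $Q=0$ of Theorem 1 is of the type found in [12], and we claim no novelty for it. For norms, an inequality dual to (4) is studied in [7, §4].

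Two ingredients of the proof are familiar. Lemma 1 is a kernel estimate of the kind used for Zygmund classes [10, Chapter V]. In Lemma 3 a decreasing quantity bounds the length of a sequence, as in [1] and [6]. The averaging argument of Lemma 2, for which we know no earlier source, allows the two to be combined. We also use the sandwich theorem: a finite continuous concave function lying below a proper convex function is separated from it by a continuous affine function.

Let $G$ be a standard Gaussian vector in $R^n$, and for $\lambda\ne0$ let $G_\lambda$ be its component orthogonal to $\lambda$. For a continuous map $f$ of polynomial growth from $R^n$ into a Banach space, and $w\ge0$, put

$$P_wf(\mu)=\mathbf E f(\mu+\sqrt w\,G),\qquad S_\lambda f(\mu)=\mathbf E f(\mu+\lambda+|\lambda|G_\lambda).$$

The $P_w$ form a semigroup. For $w>0$ the map $P_wf$ is smooth, and

$$DP_wf(\mu)\lambda=w^{-1/2}\,\mathbf E\big[\langle G,\lambda\rangle f(\mu+\sqrt w\,G)\big].\tag{5}$$

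For $w>0$ define

$$\Delta_{w,\lambda}f=S_\lambda P_{w-|\lambda|^2}f-P_wf-(DP_wf)\lambda,$$

the first term being omitted when $w<|\lambda|^2$.

**LEMMA 1.** *Put $r=|\lambda|/\sqrt w$. There is a constant $C_n$ such that*

$$\|\Delta_{w,\lambda}f\|_\infty\le C_n\|f\|_\infty\min\{r,r^3\}$$

*for every bounded continuous $f$. If $f$ is a polynomial of degree at most two and $r\le1$, then $\Delta_{w,\lambda}f=0$.*

*Proof.* The vector $\lambda+|\lambda|G_\lambda$ has mean $\lambda$ and second moment matrix $|\lambda|^2I$. Hence

$$S_\lambda F(\mu)-P_{|\lambda|^2}F(\mu)-DP_{|\lambda|^2}F(\mu)\lambda$$

vanishes when $F$ is a polynomial of degree at most two. Expanding a general $F$ about $\mu$, we see that its norm is at most a constant times $\|D^3F\|_\infty|\lambda|^3$.

Take $F=P_{w-|\lambda|^2}f$. This gives the second assertion. It gives the first when $r^2\le1/2$, since differentiating the Gaussian kernel bounds $\|D^3F\|_\infty$ by a constant times $w^{-3/2}\|f\|_\infty$. When $r^2>1/2$, formula (5) gives the bound $(2+r)\|f\|_\infty$, which suffices. ∎

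Let $Y$ be the Banach space of continuous affine functions $f$ on $E$, normed by $|f(0)|+\|\nabla f\|$, where $\nabla f\in E^*$ is the linear part. Put

$$\mathcal A=\{f\in Y:f\le h\}.$$

This set is closed and convex, and $h$ is its pointwise supremum. The operators $P_w$ and $S_\lambda$ carry $\mathcal A$-valued maps to $\mathcal A$-valued maps.

For the next two lemmas fix $M>0$, $1<\Lambda\le2$, and a map

$$a=\sigma-p:R^n\to\mathcal A,$$

where $\sigma:R^n\to E^*$ is bounded and continuous and $p$ is a real polynomial of degree at most two.

An *impulse* consists of a *time* $\tau>0$, a *weight* $m>0$, and a bounded continuous $\varphi:R^n\to Y$ with $\|\nabla\varphi(\lambda)\|\le2Mm$ for all $\lambda$. It has *type* $(x,b)$ if $\varphi(\lambda)(x)=bm$ for all $\lambda$. To multiply an impulse by a positive number is to multiply both $m$ and $\varphi$ by it. This preserves the type.

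A family $\mathcal H$ of impulses determines the maps

$$a^{\mathcal H}_\tau=P_\tau a+\sum_{\tau_i\le\tau}P_{\tau-\tau_i}\varphi_i\qquad(\tau>0).\tag{6}$$

We call $\mathcal H$ *admissible* if all these maps take their values in $\mathcal A$. A *history ending at* $t$ is a finite admissible family whose times are less than $t$ and which satisfies

$$\sum_{\tau_i\ge t-r}m_i\le\Lambda r\qquad(r>0).\tag{7}$$

An *$(x,b)$-extension* of it is a history, ending at some $t'\ge t$, obtained by adjoining impulses of type $(x,b)$ with times in $[t,t')$. The total weight adjoined, possibly zero, is the *gain* of the extension.

**LEMMA 2.** *Suppose $\mathcal H$ is a history ending at $t$, and that $\ell>0$, $\lambda\in R^n$, $x\in E$ and $b$ satisfy*

$$h(x)-a^{\mathcal H}_{t+\ell}(\lambda)(x)<b\ell.\tag{8}$$

*Then there are $b'\in(0,b)$, an $(x,b')$-extension $\mathcal H'$ ending at some $t'$, a number $\ell'\in(0,\ell/2]$ with $t'+\ell'\le t+\ell$, and points $\lambda'\in R^n$, $x'\in E$ such that*

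$$h(x')-a^{\mathcal H'}_{t'+\ell'}(\lambda')(x')<(b-M\|x'-x\|)\,\ell'.\tag{9}$$

*Proof.* The left side of (8) is nonnegative. Choose $b'\in(0,b)$ so that (8) holds with $b'$ in place of $b$. All extensions below are $(x,b')$-extensions. Call $(\mathcal G,\tau,w)$ *allowed* if $\mathcal G$ is an extension of $\mathcal H$ ending at $\tau$, $0<w\le\ell/2$ and $\tau+w\le t+\ell$. Assume the lemma is false.

We show first that, for each allowed triple, some impulse of type $(x,b')$, time $\tau+w$ and weight $w$ can be adjoined to $\mathcal G$ without destroying admissibility. Write $\alpha=a^{\mathcal G}_{\tau+w}$. The failure of (9) says that

$$\alpha(\zeta)+bw-Mw\|\cdot-x\|\le h\qquad(\zeta\in R^n).$$

The sandwich theorem gives $f_\zeta\in\mathcal A$ lying above the left side. Thus $\|\nabla f_\zeta-\nabla\alpha(\zeta)\|\le Mw$ and $f_\zeta(x)\ge\alpha(\zeta)(x)+bw$. For $\mu$ near $\zeta$ it follows that

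$$\|\nabla f_\zeta-\nabla\alpha(\mu)\|<2Mw,\qquad f_\zeta(x)>\alpha(\mu)(x)+b'w.$$

A locally finite partition of unity gives a continuous $f:R^n\to\mathcal A$ such that $f(\mu)$ satisfies these two inequalities for every $\mu$. Put

$$\varphi(\mu)(z)=b'w+(\nabla f(\mu)-\nabla\alpha(\mu))(z-x).$$

Then $\alpha+\varphi\le f$, so $\varphi$ is the required impulse.

Such an impulse violates (7) at the time it occurs. We now average many of them so as to keep (7) and lose almost none of the weight. Call $\theta\in[0,1]$ *attainable* if, for every allowed $(\mathcal G,\tau,w)$, the history $\mathcal G$ has an extension ending at $\tau+w$ with gain in $[\theta w,w]$. Adjoining nothing shows that $0$ is attainable.

Let $\theta$ be attainable, let $(\mathcal G,\tau,w)$ be allowed, and let $K$ be a positive integer. Put

$$\rho=1-1/\Lambda,\qquad\delta=w/K,\qquad T_k=\tau+k\delta,\qquad \pi_k=1-\rho+\rho k/K.$$

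For $1\le k<K$ let $J_k$ be the impulse just constructed for $(\mathcal G,\tau,k\delta)$, and let $J_0$ be absent. We construct extensions $\mathcal G_k$ of $\mathcal G$, ending at $T_k$ and with gain at most $k\delta$, beginning with $\mathcal G_0=\mathcal G$.

Given $\mathcal G_k$, use the attainability of $\theta$ to extend it to a history $\mathcal G_k^+$ ending at $T_{k+1}$. This adjoins a family $\mathcal B_k$ of total weight between $\theta\delta$ and $\delta$. Let $\mathcal G_{k+1}$ consist of

- the impulses of $\mathcal G$;
- the remaining impulses of $\mathcal G_k^+$, multiplied by $\pi_k/\pi_{k+1}$;
- the impulse $J_k$, multiplied by $1-\pi_k/\pi_{k+1}=\rho/(K\pi_{k+1})$.

The maps (6) for $\mathcal G_{k+1}$ are convex combinations of those for $\mathcal G_k^+$ and $\mathcal G\cup\{J_k\}$. So $\mathcal G_{k+1}$ is admissible, and likewise its gain is at most $(k+1)\delta$.

We check (7). For $j\le k$, the impulses of $\mathcal G_{k+1}$ with times in $[T_j,T_{j+1})$ are those of $\mathcal B_j$, multiplied by $\pi_j/\pi_{k+1}\le1$, and $J_j$, multiplied by $\rho/(K\pi_{k+1})$. The latter has time $T_j$ and weight at most $\rho\delta/(1-\rho)=(\Lambda-1)\delta$. Hence $[T_j,T_{j+1})$ carries weight at most $\Lambda\delta$.

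A shorter interval $[T_{j+1}-r,T_{j+1})$ misses $J_j$, so it carries weight at most $\Lambda r$, by (7) for $\mathcal G_j^+$. An interval $[\tau-r,\tau)$ carries weight at most $\Lambda r$, by (7) for $\mathcal G$. Every interval $[T_{k+1}-r,T_{k+1})$ is a disjoint union of intervals of these three kinds. Thus $\mathcal G_{k+1}$ is a history ending at $T_{k+1}$.

Since $\pi_K=1$, the gain of $\mathcal G_K$ is at least

$$\sum_{k=0}^{K-1}\Big(\pi_k\theta\delta+\frac\rho K\,k\delta\Big)=w\Big[\theta(1-\rho)+(1+\theta)\rho\,\frac{K-1}{2K}\Big].$$

The bracket does not depend on the triple, and it tends to $\theta+\rho(1-\theta)/2$ as $K\to\infty$. The supremum of the attainable numbers is therefore $1$.

Apply this twice with $w=\ell/2$. For any $\theta<1$ we get an extension $\mathcal G$ of $\mathcal H$ ending at $t+\ell$ with gain at least $\theta\ell$. Then

$$h(x)\ge a^{\mathcal G}_{t+\ell}(\lambda)(x)\ge a^{\mathcal H}_{t+\ell}(\lambda)(x)+b'\theta\ell.$$

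For $\theta$ near $1$ this contradicts the choice of $b'$. ∎

**LEMMA 3.** *Suppose $\kappa>0$ and $a(\lambda)+\kappa|\lambda|^2\in\mathcal A$ for all $\lambda$. Suppose $0<t_0<T$, $b_*>\Lambda b_0$ and*

$$h(0)-P_Ta(0)(0)<b_0(T-t_0).\tag{10}$$

*Then there are $t\in[t_0,T]$, $\mu\in R^n$, $v\in E$, $s\in\partial h(v)$ and $g_1,\dots,g_n\in E^*$ such that*

$$\begin{gathered}\|v\|\le b_0/M,\qquad \kappa|\mu|^2\le6b_0T,\\ \|s-P_t\sigma(\mu)\|\le4MT,\qquad\|g_k-D_kP_t\sigma(\mu)\|\le8M\sqrt T,\end{gathered}\tag{11}$$

*where $D_k$ is the $k$th partial derivative, and for all $x$ near $0$*

$$h(v+x)\ge h(v)+s(x)+\frac1{4b_*}\sum_{k=1}^n g_k(x)^2.\tag{12}$$

*Proof.* By (10), inequality (8) holds for the empty history $\mathcal H_0$ ending at $t_0$, with $\ell_0=T-t_0$, $\lambda_0=0$, $x_0=0$ and $b_0$. Repeated use of Lemma 2 gives increasing histories $\mathcal H_j$ ending at $t_j$, with $t_j+\ell_j\le T$, $\ell_j\to0$ and

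$$0\le h(x_j)-a^{\mathcal H_j}_{t_j+\ell_j}(\lambda_j)(x_j)<b_j\ell_j,\qquad b_{j+1}=b_j-M\|x_{j+1}-x_j\|.\tag{13}$$

All the $b_j$ are positive, so $\sum\|x_{j+1}-x_j\|\le b_0/M$. Thus $x_j$ converges to some $v$ with $\|v\|\le b_0/M$. The $t_j$ increase to some $t\le T$.

List the impulses of $\bigcup\mathcal H_j$ as $(\tau_i,m_i,\varphi_i)$, and put $w_i=t-\tau_i>0$. The $i$th impulse has type $(z_i,c_i)$, where $z_i$ is one of the $x_j$ and $0<c_i<b_0$. In particular $\|\varphi_i\|_\infty$ is bounded by a fixed multiple of $m_i$. From (7) we obtain

$$\sum_{w_i\le r}m_i\le\Lambda r,\qquad\sum_i m_i\chi(w_i)\le2\int_0^T\chi(w)\,dw\tag{14}$$

for every $r>0$ and every nonnegative nonincreasing $\chi$. The second inequality follows by applying the first to the level sets of $\chi$. In particular $\sum m_i\le2T$.

Formula (6) for the whole family therefore converges uniformly. It defines maps $a_\tau$, and these are $\mathcal A$-valued because $\mathcal A$ is closed.

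We next locate a point of contact. We have $\varphi_i(\lambda)(x_j)\le c_im_i+2Mm_i\|x_j-z_i\|\le3b_0m_i$ and $P_\tau a(\lambda)\le h-\kappa|\lambda|^2$. Hence (13) gives

$$\kappa|\lambda_j|^2\le6b_0T+b_0\ell_j.$$

Along a subsequence $\lambda_j\to\mu$, where $\kappa|\mu|^2\le6b_0T$. By dominated convergence in (6), $a^{\mathcal H_j}_{t_j+\ell_j}(\lambda_j)\to a_t(\mu)$ in $Y$ along this subsequence. Lower semicontinuity and (13) give $h(v)\le a_t(\mu)(v)$. So equality holds, and $s=\nabla a_t(\mu)$ belongs to $\partial h(v)$. Also $\|s-P_t\sigma(\mu)\|\le2M\sum m_i\le4MT$.

By (5) and (14), the series

$$B=DP_ta(\mu)+\sum_iDP_{w_i}\varphi_i(\mu)$$

converges to a linear map from $R^n$ into $Y$. Define $g_k$ by $\nabla(B\lambda)=\sum\lambda_kg_k$. Then

$$\|g_k-D_kP_t\sigma(\mu)\|\le2M\sum_i m_iw_i^{-1/2}\le8M\sqrt T,$$

which completes (11).

For $0<|\lambda|^2<t$, the affine function $f_\lambda=S_\lambda a_{t-|\lambda|^2}(\mu)$ belongs to $\mathcal A$, and

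$$f_\lambda=a_t(\mu)+B\lambda+\Delta_{t,\lambda}a(\mu)+\sum_i\Delta_{w_i,\lambda}\varphi_i(\mu).\tag{15}$$

By Lemma 1 the third term is $O(|\lambda|^3)$. With $r_i=|\lambda|/\sqrt{w_i}$, (14) gives $\sum m_i\min\{r_i,r_i^3\}\le8|\lambda|^2$. Lemma 1 therefore yields

$$\nabla f_\lambda=s+\sum_k\lambda_kg_k+O(|\lambda|^2).\tag{16}$$

The value of $f_\lambda$ at $v$ needs a finer estimate. Write $\varphi_i(\cdot)(v)=c_im_i+\psi_i$, so that $|\psi_i|\le2Mm_i\|v-z_i\|$. The constants $c_im_i$ contribute to the last sum in (15) the amount

$$-\sum_{w_i<|\lambda|^2}c_im_i\ge-\Lambda b_0|\lambda|^2.$$

Given $\eta>0$, all but finitely many $i$ satisfy $\|v-z_i\|\le\eta$. The exceptional $\psi_i$ contribute $O(|\lambda|^3)$, and the others at most $16C_nM\eta|\lambda|^2$ in absolute value. Consequently

$$h(v)\ge f_\lambda(v)\ge h(v)+(B\lambda)(v)-\Lambda b_0|\lambda|^2-o(|\lambda|^2).$$

This forces the linear function $\lambda\mapsto(B\lambda)(v)$ to vanish.

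Combine the last estimate with (16). Since $b_*>\Lambda b_0$, there is $\delta>0$ such that

$$h(v+x)\ge f_\lambda(v+x)\ge h(v)+s(x)+\sum_k\lambda_kg_k(x)-b_*|\lambda|^2$$

whenever $0<|\lambda|\le\delta$ and $\|x\|\le\delta$. The inequality between the outer terms also holds for $\lambda=0$. For small $x$ we may take $\lambda_k=g_k(x)/(2b_*)$, and (12) follows. ∎

**THEOREM 1.** *Let $h$ be a proper lower semicontinuous convex function on a real Banach space $E$, with $h(y)<\infty$. Let $L$ be a reflexive closed subspace of $E$, let $d\in L^*$, and let $Q$ be a continuous nonnegative quadratic form on $L$ such that*

$$h(y+z)\ge h(y)+d(z)+Q(z)\quad\text{for all }z\in L\text{ near }0.\tag{17}$$

*Let $\gamma_1,\dots,\gamma_n\in L^*$ and $\theta_1,\dots,\theta_n\ge0$ satisfy the trace condition*

$$\gamma_k^2\le\theta_kQ\quad(1\le k\le n),\qquad\theta_1+\dots+\theta_n\le1.\tag{18}$$

*Then for each $\varepsilon>0$ there are $v\in E$, $s\in\partial h(v)$ and $\beta_1,\dots,\beta_n\in E^*$ such that (2) holds,*

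$$|h(v)-h(y)|\le\varepsilon,\qquad\|s|_L-d\|\le\varepsilon,\qquad\|\beta_k|_L-\gamma_k\|\le\varepsilon,$$

*and*

$$h(v+x)\ge h(v)+s(x)+\sum_{k=1}^n\beta_k(x)^2\quad\text{for all }x\in E\text{ near }0.\tag{19}$$

*If the $\gamma_k$ form a basis of $L^*$ and $\sum\theta_k<1$, one can have $\beta_k|_L=\gamma_k$.*

*Proof.* Translate $h$ and subtract a continuous affine function whose linear part extends $d$. Since $\varepsilon$ is arbitrary, this reduces us to the case $y=0$, $h(0)=0$, $d=0$. Let (17) hold for $\|z\|\le r$.

Put $\gamma_\lambda=\sum\lambda_k\gamma_k$. In the Hilbert space determined by $Q$, the functional $\gamma_k$ is represented by a vector $\xi_k$ with $\|\xi_k\|^2\le\theta_k$. The quadratic form $q(\lambda)=\frac14\|\sum\lambda_k\xi_k\|^2$ has trace at most $1/4$, and $\gamma_\lambda-q(\lambda)\le Q$. Hence

$$h(z)\ge\gamma_\lambda(z)-q(\lambda)-q(\lambda)\|z\|/r\qquad(z\in L).$$

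For $\|z\|>r$ this uses $h(z)\ge(\|z\|/r)\,h(rz/\|z\|)$. The sandwich theorem now gives $f_\lambda\in L^*$ with

$$\|f_\lambda-\gamma_\lambda\|\le q(\lambda)/r,\qquad f_\lambda-q(\lambda)\le h\ \text{ on }L.$$

Every continuous affine minorant $f$ of $h|_L$ is a norm limit of restrictions of members of $\mathcal A$. Otherwise separation and the reflexivity of $L$ give $z\in L$ and $\tau\in R$ with

$$\nabla f(z)+\tau f(0)>\sup_{g\in\mathcal A}\,[\nabla g(z)+\tau g(0)].$$

Members of $\mathcal A$ can be lowered at will, so $\tau\ge0$. Since $g(0)\le0$ on $\mathcal A$, the inequality survives a small increase of $\tau$, so we may take $\tau>0$. It then reads $f(z/\tau)>h(z/\tau)$, which is false.

We shall choose $\kappa\in(0,1/2)$, then $M$, and finally $T\in(0,1]$. Approximate the minorants $f_\lambda-q(\lambda)$ as above, and use a finite partition of unity on the ball $|\lambda|\le1$. This gives a continuous $E^*$-valued map $\sigma$ on that ball with

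$$\sigma(\lambda)-q(\lambda)-\kappa T\in\mathcal A,\qquad\|\sigma(\lambda)|_L-\gamma_\lambda\|\le T+q(\lambda)/r.$$

Put $\sigma(\lambda)=\sigma(\lambda/|\lambda|)$ for $|\lambda|>1$. Then $\sigma$ is bounded, the first relation holds for all $\lambda$, and

$$\|\sigma(\lambda)|_L\|\le C,\qquad\|\sigma(\lambda)|_L-\gamma_\lambda\|\le T+C|\lambda|^2,\tag{20}$$

with $C$ independent of $\kappa$, $M$ and $T$. Set

$$a(\lambda)=\sigma(\lambda)-q(\lambda)-\kappa T-\kappa|\lambda|^2,\qquad t_0=\kappa T,\qquad\Lambda=1+\kappa,$$

$$b_0=\frac{1/4+(n+2)\kappa}{1-\kappa},\qquad b_*=(1+2\kappa)b_0.$$

Then (10) holds, because $-P_Ta(0)(0)\le(1/4+(n+1)\kappa)T$. As $\kappa\to0$ we have $4b_*\to1$. Fix $\kappa$ so that $\|\gamma_k/\sqrt{4b_*}-\gamma_k\|\le\varepsilon/2$ for all $k$. By lower semicontinuity we can then fix $M$ so that $b_0/M\le\varepsilon/2$ and $h(x)\ge-\varepsilon$ for $\|x\|\le b_0/M$. Let $T\le1/(4M)$.

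Apply Lemma 3 with the equivalent norm

$$\|x\|_1=\|x\|+\sup_\lambda|\sigma(\lambda)(x)|,$$

and put $\beta_k=g_k/\sqrt{4b_*}$. Then (12) is (19). The functional $P_t\sigma(\mu)$ has dual norm at most $1$ for $\|\cdot\|_1$, so (11) gives

$$\|v\|\le b_0/M,\qquad|s(v)|\le(1+4MT)\,b_0/M\le\varepsilon.$$

This is (2). Moreover $-\varepsilon\le h(v)\le s(v)\le\varepsilon$.

On $L$ we have $\|z\|_1\le(1+C)\|z\|$. Also $|\mu|^2\le6b_0T/\kappa$ and $\kappa T\le t\le T$. Therefore (5), (11) and (20) give, in the original norm of $L^*$,

$$s|_L=\gamma_\mu+O(T)=O(\sqrt T),\qquad g_k|_L=\gamma_k+O(\sqrt T),$$

with constants independent of $T$. The remaining estimates follow when $T$ is small.

For the last assertion put $\theta=\sum\theta_k\in(0,1)$, and apply what has been proved to the $\gamma_k/\sqrt\theta$ with a sufficiently small $\varepsilon$. The restrictions to $L$ of the resulting functionals $\tilde\beta_j$ form a basis of $L^*$. We have $\gamma_k=\sum_jU_{kj}\tilde\beta_j|_L$, where the matrix $U$ is close to $\sqrt\theta\,I$ and so is a Euclidean contraction. Put $\beta_k=\sum_jU_{kj}\tilde\beta_j$. Then $\sum\beta_k^2\le\sum\tilde\beta_k^2$, and (19) persists. ∎

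To pass to Taylor's setting we need a fact about a proper lower semicontinuous convex function $\phi$ on $R$. Suppose $\phi(t)<\infty$, $r>0$, $c\geq 0$ and

$$\phi(t+r)+\phi(t-r)-2\phi(t)>2cr^2.\tag{21}$$

Then there are $t^*\in(t-r,t+r)$ and $d^*\in R$ such that $\phi(t^*)<\infty$ and

$$\phi(t^*+\tau)\ge\phi(t^*)+d^*\tau+c\tau^2\quad\text{for all small }\tau.\tag{22}$$

Indeed, after subtraction of a suitable linear function, $\phi(\tau)-c\tau^2$ is larger at both of $t\pm r$ than at $t$. Its minimum over $[t-r,t+r]$ is then attained in the interior. Note also that if $\phi$ is finite on an open interval and $\phi(\tau)-c\tau^2$ is not concave there, then (21) holds on some subinterval.

**THEOREM 2.** *Let $h$ be a proper lower semicontinuous convex function on a real Banach space $E$. Let $h(y)<\infty$, $u\ne0$ and $-\infty<d\le\infty$, and assume (1). Put*

$$\bar c=\limsup_{t\to0}\frac{h(y+tu)-h(y)-td}{t^2}\quad(d<\infty),\qquad\bar c=\infty\quad(d=\infty).$$

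*Let $c=0$ or $0<c<\bar c$, and let $\varepsilon>0$. Then there are $v\in E$, $s\in\partial h(v)$ and $\beta\in E^*$ satisfying (2), (3), (4) and $|h(v)-h(y)|\le\varepsilon$.*

*Proof.* If $\bar c=0$, use Theorem 1 with $L=Ru$ and $Q=0$, and take any $\beta$ with $\beta(u)=1$. Otherwise it is enough to treat $c>0$. Choose $c'$ with $c<c'<\bar c$, and put $\phi(t)=h(y+tu)-h(y)$. We claim that (22) holds, with $c'$ for $c$, at pairs $(t_j,d_j)$ for which

$$t_j\to0,\qquad\phi(t_j)\to0,\qquad d_j\to d,\qquad t_jd_j\to0.$$

If $\partial\phi(0)$ has more than one point, take $t_j=0$ and let $d_j$ tend to $d$ through interior points of $\partial\phi(0)$. When $d=\infty$ this is possible because the interval is unbounded above.

If $\partial\phi(0)$ has exactly one point, then $d$ is finite and $\phi'(0)=d$. The function $\phi(t)-c't^2$ is concave on no neighborhood of $0$, since that would give $\bar c\le c'$. We thus obtain $t_j\to0$, and $d_j\in\partial\phi(t_j)$ tends to $d$.

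If $\partial\phi(0)$ is empty, then $d=\infty$, and $\phi$ is finite and continuous on some interval $[-r,0]$, with slopes tending to $\infty$ at $0$. So $\phi(t)-c't^2$ is concave on no interval $(-r',0)$. We obtain negative $t_j\to0$ with $d_j\to\infty$, and for large $j$ we have $0\le-t_jd_j\le-\phi(t_j)\to0$. This proves the claim.

Fix a large $j$. Apply the last assertion of Theorem 1 at $y+t_ju$, with a sufficiently small tolerance, taking $L=Ru$, slope $d_j$, $Q(\tau u)=c'\tau^2$ and $\gamma_1(\tau u)=\sqrt c\,\tau$. Put $\beta=\beta_1/\sqrt c$. Since $s(v-y)=s(v-y-t_ju)+t_js(u)$, all the assertions follow. ∎

Taylor used his theorem to recover the directional derivative from nearby subgradients. There is a corresponding formula of second order. When $\partial h(v)\neq\emptyset$, let $c(v;u)$ be the supremum of those $c\ge0$ for which (4) holds with some $s$ and $\beta$.

**COROLLARY 1.** *If $h(y)<\infty$ and $u\ne0$, then*

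$$\lim_{\varepsilon\downarrow0}\ \sup_{\substack{\|x-y\|<\varepsilon,\ h(x)<\infty\\0<t<\varepsilon}}\frac{h(x+tu)+h(x-tu)-2h(x)}{2t^2}=\lim_{\varepsilon\downarrow0}\ \sup_{\substack{\|v-y\|<\varepsilon\\ \partial h(v)\ne\emptyset}}c(v;u).$$

*Proof.* Theorem 1 with $L=\{0\}$ shows that the suprema on the right are over nonempty sets, so both sides are nonnegative. If (4) holds, the quotient at $x=v$ is at least $c$ for small $t$. Hence the left side is at least the right.

Conversely, let $0<c<c'$ with $c'$ less than the left side. By (21) and (22), there are points arbitrarily near $y$ at which Theorem 2 applies with $\bar c\ge c'$. So $c(v;u)\ge c$ at points $v$ arbitrarily near $y$. ∎

**COROLLARY 2.** *For $K\ge0$ the following are equivalent.*

(a) *Whenever $s\in\partial h(v)$, $\beta\in E^*$ and $h(v+x)\ge h(v)+s(x)+\beta(x)^2$ for all small $x$, we have $\|\beta\|^2\le K$.*

(b) *The function $h$ is finite and Fréchet differentiable on $E$, and $h(x+u)\le h(x)+h'(x)u+K\|u\|^2$ for all $x$ and $u$.*

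*Proof.* That (b) implies (a) is immediate, since then $s=h'(v)$.

Assume (a). If $h(x)<\infty$, then

$$h(x+u)+h(x-u)-2h(x)\le2K\|u\|^2\qquad(u\in E).$$

For otherwise (22) and Theorem 2 would give (4) with $c>K\|u\|^2$, and so with $c\|\beta\|^2>K$. Hence $h$ is finite everywhere, and therefore continuous.

The function $t\mapsto h(x+tu)$ is convex, and it becomes concave when $Kt^2\|u\|^2$ is subtracted. It is thus differentiable, and for $s\in\partial h(x)$ we obtain $0\le h(x+u)-h(x)-s(u)\le K\|u\|^2$. This is (b). ∎

**COROLLARY 3.** *Suppose $h$ is strictly convex on its effective domain, and let $L$ be a finite dimensional subspace of $E$. Then at a dense set of points $v$ of that domain, (19) holds with a form $\sum\beta_k^2$ which is positive definite on $L$.*

*Proof.* Let $h(y)<\infty$, and give $L$ a Euclidean norm $|\cdot|$. The function $\phi(z)=h(y+z)$ on $L$ has a subgradient $d$ at some $z_0$ as near $0$ as we wish. By strict convexity $z_0$ is the only minimum point of $\phi-d$.

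Fix a small closed ball about $z_0$. For small $\eta>0$, the function $\phi-d-\eta|\cdot-z_0|^2$ attains its minimum over this ball at an interior point $z_1$. Then (17) holds at $y+z_1$, with a suitable linear term and $Q=\eta|\cdot|^2$. Apply the last assertion of Theorem 1 to a small multiple of a basis of $L^*$. ∎

**REMARKS.** (i) The bound on $c$ in Theorem 2 is best possible. On $R^2$ put $h(t,z)=t^2/(1+z)-\sqrt z$ for $z\ge0$, and $h=\infty$ elsewhere. For $y=0$, $u=(1,0)$ and $d=0$ we have $\bar c=1$. Subgradients exist only where $z>0$, and there (4) requires $c\le1/(1+z)<1$. The same example shows that the constant $1$ in (18) cannot be increased when $n=1$.

(ii) Convexity cannot be omitted. On $R\times l_1$ the function $t^2-\|z\|$ is a parabola along the first axis. It has no local affine support at any point, even up to an error $o(\|x\|)$, because the norm of $l_1$ is nowhere Fréchet differentiable.

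(iii) Reflexivity of $L$ cannot be omitted from Theorem 1, even when $Q=0$. Take $E=c_0\times R$, $L=c_0\times\{0\}$ and $h(z,t)=\sup_{k\ge1}(z_k-kt)$. Then (17) holds with $y=0$ and $d=0$. Since $h$ is sublinear, every subgradient satisfies $s\le h$. Evaluating at $(-e_1-\dots-e_N,\,1/N)$, where $h\le-1$, and letting $N\to\infty$, we find $\|s|_L\|\ge1$.

(iv) If $\dim L=n$ and $Q$ is positive definite, Theorem 1 retains $\theta Q$ for every $0<\theta<1/n$. We have not determined the best factor for $n\ge2$. In infinite dimensions some restriction such as (18) is unavoidable. Let $L$ be an isometric copy of $l_2$ in $C[0,1]$, and let $h=\|\cdot\|^2$ and $Q=h|_L$. By the Dunford–Pettis property, every continuous nonnegative quadratic form on $C[0,1]$ tends to $0$ along an orthonormal sequence of $L$. No such form can dominate a positive multiple of $Q$ on $L$.
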